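# The Optimal Price of Privacy in Reinforcement Learning with One-Sided Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider offline reinforcement learning (RL) with one-sided feedback under $\rho$-zero-concentrated differential privacy. For horizon $H$ and accuracy $\alpha$, Cong et al. (2026) give a sample complexity of $\tilde O(H^3\alpha^{-2}+H^{7/2}\alpha^{-2}\rho^{-1/2})$, with a residual error due to censoring. We introduce an algorithm, LEDGER, with sample complexity
$$\tilde O\Big(\frac1{\bar\mu}\Big(\frac{H^3}{\alpha^2}+\frac{H^2\sqrt K}{\alpha\sqrt\rho}\Big)\Big),$$
where a record reveals at most $K$ discretization points per stage and $\bar\mu$ measures coverage. We prove a matching lower bound in all five parameters. In the continuous model of Cong et al., the privacy cost falls to $\tilde O(H^3\alpha^{-3/2}\rho^{-1/2})$, with optimal exponents of $\alpha$ and $\rho$, and the residual error vanishes whenever an optimal policy is uncensored. For tabular trajectory data with $S$ states, we reduce the best known privacy cost by a factor of $S\sqrt H$ and reach the minimax rate.

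## 1 Introduction

In RL with one-sided feedback, the learner sees transitions only for state-action pairs below an observable boundary. Lost-sales inventory control is the standard example: a day's sales show what would have happened at every lower stock level, but not at higher ones. Such data are often collected in advance, and a record may describe one customer or patient. The learned policy should then reveal little about any single record.

Cong et al. (2026) formulated this problem for multi-dimensional continuous spaces. Their algorithm POOL builds on the private tabular method of Qiao and Wang (2023a). Its stated sample complexity is $\tilde O((1+E_\rho)H^3\alpha^{-2})$ with $E_\rho=\tilde\Theta(\sqrt{H/\rho})$. (Their Theorem 2 prints $\alpha^{-1}$; their abstract and proof have $\alpha^{-2}$.) Both papers compare their bounds with non-private lower bounds, which leaves open how much privacy must cost. We determine this cost.

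**Technical Innovations.** Both earlier methods perturb transition counts. We perturb Bellman backups, with noise proportional to their standard deviation. This is too little noise for a worst-case record, so each record keeps a ledger and is silenced once its influence becomes too large. A second difficulty is that the stages of a trajectory are dependent. The usual remedy keeps a fixed number of samples per state-action pair. However, deleting one record then promotes other records into the sample, and its own ledger does not control their influence. We resolve this by weighting samples geometrically in their rank. Table 1 summarizes the results.

| Work | Setting | Samples required for privacy | Matching lower bound |
|---|---|---|---|
| Cong et al. (2026) | Continuous, one-sided | $H^{7/2}/(\alpha^2\sqrt\rho)$ | No |
| **This paper** | Continuous, one-sided | $H^{3}/(\alpha^{3/2}\sqrt\rho)$ | Up to $\sqrt H$ |
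| Qiao and Wang (2023a) | Tabular, trajectories | $SH^{5/2}/(\bar\mu\alpha\sqrt\rho)$ | No |
| **This paper** | Tabular, trajectories | $H^{2}/(\bar\mu\alpha\sqrt\rho)$ | Yes |
| **This paper** | $K$ points, one-sided | $H^{2}\sqrt K/(\bar\mu\alpha\sqrt\rho)$ | Yes |

*Table 1: The privacy term in the sample complexity. Logarithms, Lipschitz constants and dimensions are suppressed.*

**Our Contributions.**

- **Upper Bound:** We prove an instance-dependent guarantee that covers one-sided and trajectory data and every accuracy $\alpha\le H$ (Theorem 2).
- **Lower Bounds:** We show that the resulting rate is minimax optimal for finite problems and for a class of problems with continuous, multi-dimensional states (Theorem 3).
- **Censoring:** We pay only for the distance by which an optimal policy leaves the observable range. The worst-case order of this term is optimal (Theorem 4).

**Related Work.** The closest results are those of Cong et al. (2026) and Qiao and Wang (2023a). The latter expressed the belief that the dependence of their privacy term on $S$ and $H$ is tight, and our results show that both can be improved. Private online RL has been studied under joint and local privacy (Vietri et al., 2020; Qiao and Wang, 2023b; He and Zhou, 2026; Richard, 2026). Without privacy, one-sided and censored feedback are treated by Gong and Simchi-Levi (2020), Qin et al. (2023) and Han et al. (2026).

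Several of our tools are borrowed. The ledger is the individual privacy filter of Feldman and Zrnic (2021). Recentering and rescaling come from private mean estimation (Biswas et al., 2020; Aumüller et al., 2023), and Qiao and Wang (2023a) already privatize value moments in linear MDPs. Fixing sample sizes from a separate half of the data is due to Li et al. (2024). We also use Bernstein pessimism (Yin and Wang, 2021), the total variance argument (Azar et al., 2013), and the coupling method for private lower bounds (Acharya et al., 2021).

**Notation.** We write $[H]=\{1,\dots,H\}$ and $x^+=\max\{x,0\}$, and $\mathrm{clip}_I$ is projection onto an interval $I$. The relation $\lesssim$ hides an absolute constant, and $\tilde O$ also hides logarithms.

## 2 Preliminaries

### 2.1 Multi-dimensional RL with One-Sided Feedback

The state space $\mathcal S\subseteq[0,1]^w$ and action space $\mathcal A\subseteq[0,1]^d$ are compact, and $\mathcal B=\mathcal S\times\mathcal A$. Stage $h\in[H]$ has a known reward $r_h:\mathcal B\to[0,1]$ and an unknown kernel $P_h$. We write $P_hf(b)$ and $\mathrm{Var}_{h,b}(f)$ for the mean and variance of $f$ under $P_h(\cdot\mid b)$.

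Policies are Markov and may be randomized. A policy $\pi$ visits pairs $b_h=(s_h,a_h)$, and has value functions $V^\pi_h$ and expected return $v^\pi$. An optimal policy $\pi^\star$ has return $v^\star$.

**Records.** The dataset consists of an even number $n$ of i.i.d. records. Cong et al. define feedback as revealing all pairs below a boundary, and write their dataset as trajectories. We cover both descriptions. Inequalities between vectors are coordinatewise.

- **One-sided records.** Random maps $F_1,\dots,F_H:\mathcal B\to\mathcal S$ are independent, with $F_h(b)\sim P_h(\cdot\mid b)$ and arbitrary dependence across $b$. The record shows $F_h(b)$ for all $b<\boldsymbol\lambda_h$. The boundaries are fixed, or random and independent of the maps. *Full feedback* means that every pair is shown.
- **Trajectory records.** The record is one episode of an unknown, possibly history-dependent behavior policy. It shows $(b_h,s_{h+1})$ when $b_h<\boldsymbol\lambda_h$, for fixed boundaries.

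**Anchors.** We fix sets $Z_h\subseteq\mathcal B$ of at most $M$ discretization points, called anchors. Let $\mu_h(z)$ be the probability that a record shows anchor $z$ at stage $h$. Let $K$ be a known bound on the number of anchors a record shows per stage, with $K=1$ for trajectories. An input record that exceeds this bound is treated as empty.

**Distances.** We equip $\mathcal B$ with a continuous pseudometric $\mathsf D$, and $\mathcal S$ with $\mathsf D_{\mathcal S}(s,s')=\max_a\mathsf D((s,a),(s',a))$. Three cases are of interest.

- The *radial model* of Cong et al. has $\mathcal B=[0,1]^{w+d}$ and $\mathsf D(b,b')=\big|\|b\|_2-\|b'\|_2\big|$.
- The *tabular model* has finite $\mathcal B$ and $\mathsf D(b,b')=\mathbf 1[b\ne b']$.
- The *box model* has $\mathcal S=[0,1]^w$, $\mathcal A=\{0,1\}$ and $\mathsf D(b,b')=\min\{1,2\|b-b'\|_\infty\}$.

### 2.2 Differential Privacy

**Definition 1** (Bun and Steinke, 2016). A mechanism $\mathcal M$ is $\rho$-zCDP if $R_t(\mathcal M(\mathcal D)\,\|\,\mathcal M(\mathcal D'))\le\rho t$ for all $t>1$ and all datasets $\mathcal D,\mathcal D'$ that differ in one record. Here $R_t$ is the Rényi divergence of order $t$.

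## 3 Private Value Iteration with Individual Ledgers

### 3.1 Design Overview

LEDGER splits the data into a pilot half and a main half, and has three steps.

- **Step 1: Pilot Counts.** Noisy pilot counts decide how many main samples each anchor uses.
- **Step 2: Private Backups.** At each anchor, we privately find a center and a scale for the next-stage value, and then estimate its mean at that scale.
- **Step 3: Pessimistic Extension.** Lower confidence bounds are extended from the anchors to all of $\mathcal B$.

Given a failure probability $\delta\in(0,1)$ and a Lipschitz constant $L$, set
$$\bar\rho=\min\{\rho,K\},\quad \iota=\log\frac{60nH^2M}{\delta},\quad J=\lceil\log_2H\rceil+1,\quad L_h=(H-h+1)L,$$
$$B=100(J+3)KH\iota,\qquad \kappa=4\sqrt{B/\bar\rho},\qquad \Lambda=2\iota+\kappa\sqrt{2\iota}.$$
Note that $\iota\ge4$, $J\le H$ and $\kappa\lesssim\iota\sqrt{KH/\bar\rho}$.

### 3.2 Key Ingredients

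**Geometric Weights.** For each $(h,z)$, let $\tilde n$ be the number of pilot records showing $z$ at stage $h$, plus $\mathcal N(0,\kappa^2)$ noise. The anchor is *active* if $\tilde n\ge4\iota\Lambda$. For an active anchor, put
$$\omega=\frac{4\iota}{\tilde n},\qquad R=\Big\lfloor\frac{\tilde n}4\Big\rfloor,\qquad \beta_k=\frac{\omega(1-\omega)^{k-1}}{1-(1-\omega)^R}\quad(k\in[R]),$$
and let $\gamma=\sqrt{2\iota\omega}$ and $\epsilon=\omega\kappa\sqrt{2\iota}$. These measure sampling error and privacy noise, respectively. Since $\omega\Lambda\le1$ and $(1-\omega)^{R-1}\le e^{2\omega-\iota}\le1/(2H)$, we have
$$\sum_k\beta_k=1,\qquad \beta_k\le2\omega,\qquad \beta_R\le\omega/H,\qquad \gamma^2+\epsilon\le1.\tag{1}$$

**Gaussian Mechanism with Ledgers.** Each main record has one ledger for the whole run, initially zero. For $f:\mathcal S\to[0,H]$, the procedure $\mathrm{Ask}(f)$ at an active anchor $(h,z)$ works as follows.

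Every main record that shows $z$ at stage $h$, with next state $s'$, adds $f(s')^2$ to its ledger. It reports $f(s')$ if the updated ledger is at most $B$, and reports $0$ otherwise. List the reports as $y_1,y_2,\dots$ in record order, padded with zeros. The answer is
$$\min\Big\{1,\sum_{k\le R}\beta_ky_k\Big\}+\mathcal N(0,\omega^2\kappa^2).$$

**Pessimistic Extension.** Given estimates $q_z$ at the active anchors, define
$$\widetilde Q_h(b)=r_h(b)+\mathrm{clip}_{[0,H-h]}\Big(\max_{z\text{ active}}\{q_z-L_{h+1}\mathsf D(b,z)\}\Big),\tag{2}$$
where an empty maximum is $0$. In the radial model, the second term is piecewise linear in $\|b\|_2$.

> **Algorithm 1: LEDGER**
>
> Compute the pilot counts and set $\widetilde V_{H+1}=0$. For $h=H,\dots,1$, let $V=\widetilde V_{h+1}$ and run lines 1–4 at each active $z\in Z_h$, followed by line 5.
>
> 1. Set $c=\mathrm{clip}_{[0,H]}(H\,\mathrm{Ask}(V/H))$ and $U=H^2$.
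> 2. Repeat $J$ times: set $\sigma^2=\mathrm{clip}_{[\max\{H,H^2\gamma^2\},\,H^2]}(U)$, and then set $U=H\sigma\big(\mathrm{Ask}\big(\tfrac{(V-c)^2}{H\sigma}\big)+\epsilon\big)$.
> 3. Set $\tilde m=c+\sigma\,\mathrm{Ask}\big(\tfrac{(V-c)^+}{\sigma}\big)-\sigma\,\mathrm{Ask}\big(\tfrac{(c-V)^+}{\sigma}\big)$.
> 4. Set $\Gamma=2\gamma\sqrt{U^+}+6H\gamma^2+2\epsilon\sigma$ and $q_z=\tilde m-\Gamma$.
> 5. Define $\widetilde Q_h$ by (2), let $\widetilde\pi_h$ be greedy for it, and set $\widetilde V_h(s)=\max_a\widetilde Q_h(s,a)$.
>
> Output $\widetilde\pi$.

Each active anchor makes $J+3$ queries, and every query function takes values in $[0,\sqrt H]$.

## 4 Theoretical Analysis

We first state the regularity condition. All proofs are in the Appendix.

**Assumption 1.** For every $h$: (i) $r_h$ is $L$-Lipschitz for $\mathsf D$; (ii) $P_hf$ is $1$-Lipschitz for $\mathsf D$ whenever $f$ is $1$-Lipschitz for $\mathsf D_{\mathcal S}$.

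Every tabular MDP satisfies this with $L=1$. In the radial model, (i) is Assumption 1 of Cong et al. They do not list (ii), but the induction step of their Lipschitz lemma uses the same non-expansion property for their estimated kernel. We make it an explicit hypothesis.

Define the radii
$$\eta_h(z)=\min\Big\{1,\frac{\iota^{5/2}\sqrt{KH/\bar\rho}}{n\mu_h(z)}\Big\},\qquad \theta_h(z)=\min\Big\{1,\frac{\iota}{\sqrt{n\mu_h(z)}}\Big\}+\eta_h(z).$$

**Theorem 1 (Bound on the Bellman Error).** *Let $e_h=r_h+P_h\widetilde V_{h+1}-\widetilde Q_h$. Under Assumption 1, with probability at least $1-\delta$, all $h$, $b\in\mathcal B$ and $z\in Z_h$ satisfy*
$$0\le e_h(b)\lesssim\theta_h(z)\sqrt{\mathrm{Var}_{h,b}(\widetilde V_{h+1})}+\sqrt H\,\eta_h(z)+H\theta_h(z)^2+HL\,\mathsf D(b,z).$$

Summing these errors along a policy gives the main result.

**Theorem 2.** *(1) Algorithm 1 is $\rho$-zCDP.*

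*(2) Under Assumption 1, the following holds with probability at least $1-\delta$. For every policy $\pi$ and every measurable assignment of anchors $z_h=z_h(b_h)\in Z_h$,*
$$v^\pi-v^{\widetilde\pi}\lesssim\sum_{h=1}^H\mathbb E_\pi\Big[\theta_h(z_h)\sqrt{\mathrm{Var}_{h,b_h}(V^\pi_{h+1})}+\sqrt H\,\eta_h(z_h)+H\theta_h(z_h)^2+HL\,\mathsf D(b_h,z_h)\Big].$$

*(3) Suppose also that $\mu_h(z_h)\ge\bar\mu$ for all $h$, almost surely under $\pi$. For any $\alpha\in(0,H]$, a sample size*
$$n=\tilde O\Big(\frac1{\bar\mu}\Big(\frac{H^3}{\alpha^2}+\frac{H^2\sqrt K}{\alpha\sqrt\rho}\Big)\Big)$$
*suffices for $v^\pi-v^{\widetilde\pi}\le\alpha+O\big(HL\sum_h\mathbb E_\pi\mathsf D(b_h,z_h)\big)$ on the same event.*

**Corollary 1.** *Under Assumption 1 and with suitable anchors, each of the following holds with probability at least $1-\delta$.*

*(a) In the radial model with one-sided records and fixed $\boldsymbol\lambda_h\in(0,1]^{w+d}$, a sample size*
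$$n=\tilde O\Big(\frac{H^3}{\alpha^2}+\frac{H^3L^{1/2}(w+d)^{1/4}}{\alpha^{3/2}\sqrt\rho}\Big)$$
*gives $v^\star-v^{\widetilde\pi}\le\alpha+O\big(HL\sum_h\mathbb E_{\pi^\star}(\|b_h\|_2-\|\boldsymbol\lambda_h\|_2)^+\big)$.*

*(b) In the tabular model with trajectory records, if $\mu_h(b_h)\ge\bar\mu$ along $\pi^\star$, then*
$$v^\star-v^{\widetilde\pi}=\tilde O\Bigg(\sum_h\mathbb E_{\pi^\star}\sqrt{\frac{\mathrm{Var}_{h,b_h}(V^{\pi^\star}_{h+1})}{n\mu_h(b_h)}}+\frac{H^2(1+\rho^{-1/2})}{n\bar\mu}\Bigg).$$

*(c) In the box model with full feedback, $L=1$ and fixed $w$, a sample size $n=\tilde O\big(H^3/\alpha^2+(H^2/\alpha)^{1+w/2}/\sqrt\rho\big)$ gives $v^\star-v^{\widetilde\pi}\le\alpha$.*

For fixed $L$ and dimension, part (a) divides the privacy cost of POOL by $\sqrt{H/\alpha}$. Part (b) has the same leading term as Theorem 3.4 of Qiao and Wang (2023a), up to logarithms. Their remaining term is $\tilde O\big((H^3+SH^{5/2}\rho^{-1/2})/(n\bar d_m)\big)$, where $\bar d_m$ is the smallest positive behavior occupancy. Under their coverage assumption, we may take $\bar\mu\ge\bar d_m$.

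**Quality of the Bound.** An *instance* is an MDP satisfying Assumption 1 together with a distribution of records.

**Theorem 3.** *Let $H\ge2$ and $0<\alpha\le H/3072$. Suppose a $\rho$-zCDP algorithm returns an $\alpha$-optimal policy with probability at least $3/4$ on every instance of one of the following classes.*

*(a) For the radial model with $w=d=1$, $L=2$ and full feedback,*
$$n\gtrsim\frac{H^3}{\alpha^2}+\frac{H^{5/2}}{\alpha^{3/2}\sqrt\rho}.$$

*(b) For the tabular model in which every pair is shown with probability at least $\bar\mu$ at every stage,*
$$n\gtrsim\frac1{\bar\mu}\Big(\frac{H^3}{\alpha^2}+\frac{H^2\sqrt K}{\alpha\sqrt\rho}\Big).$$
*This holds for one-sided records with $K\ge4$, $|\mathcal B|\le K$ and $\bar\mu\le1$. It also holds for trajectory records with $K=1$, two states, two actions and $\bar\mu\le1/8$.*

*(c) For the box model with full feedback, $L=1$ and fixed $w$, $n=\Omega\big(H^3/\alpha^2+(H^2/\alpha)^{1+w/2}/\sqrt\rho\big)$.*

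Thus Theorem 2(3) and Corollary 1(c) are minimax optimal up to logarithms. In the box model, the exponent of $1/\alpha$ grows with the dimension only because of privacy. In the radial model, a factor $\sqrt H$ separates our two bounds on the privacy term.

**Theorem 4.** *Let $H\ge2$ and $0<\zeta\le1/(3H)$. Consider the radial model with $w=d=L=1$ and one-sided records with $\|\boldsymbol\lambda_h\|_2=\sqrt2-\zeta$. For every $n$ and every algorithm, private or not, some instance has $v^\star-v^{\widetilde\pi}\ge H^2\zeta/40$ with probability at least $1/2$.*

The censoring term of Corollary 1(a) is $O(H^2\zeta)$ in this case, so its order is optimal.

**Remark.** The residual term of Cong et al. is $\tilde O\big(HL\,|w+d-\|\boldsymbol\lambda_h\|_2|\big)$. Since $\|\boldsymbol\lambda_h\|_2\le\sqrt{w+d}$, its argument is at least $(\sqrt2-1)HL\sqrt{w+d}$. Under Assumption 1(i) alone, no policy has a gap above $HL\sqrt{w+d}$, so LEDGER meets their stated guarantee even without (ii). Our residual is zero under full feedback, and whenever $\pi^\star$ stays within the observable radius.

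## 5 Conclusion

We have determined, up to logarithms, the minimax sample complexity of private offline RL in terms of horizon, accuracy, coverage, privacy budget and the amount each record reveals. Our study is theoretical, and we have not optimized constants or logarithms. The exact power of $H$ in the radial model remains open, as does the rate for general Lipschitz MDPs with continuous actions.

## Appendix A: Supporting Lemmas

We use two standard results.

- **Bernstein's inequality.** A sum of independent centered variables, each bounded in absolute value by $b$ and with total variance $s^2$, has absolute value at most $s\sqrt{2t}+bt$ with probability at least $1-2e^{-t}$.
- **Group privacy** (Bun and Steinke, 2016). On datasets differing in $k$ records, the output laws of a $\rho$-zCDP mechanism have KL divergence at most $\rho k^2$.

The next lemma is the Gaussian case of the filter of Feldman and Zrnic (2021).

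**Lemma 1.** *Consider two laws for a finite sequence of answers. Given the past, answer $j$ is $\mathcal N(m_j,s_j^2)$ under the first law and $\mathcal N(m_j',s_j^2)$ under the second. If $\sum_j(m_j-m_j')^2/s_j^2\le2\rho$ along every sequence, then $R_t\le\rho t$ for all $t>1$.*

*Proof.* Let $p_j,p_j'$ be the conditional densities. Then $p_j^t(p_j')^{1-t}$ equals $\exp\big(t(t-1)(m_j-m_j')^2/(2s_j^2)\big)$ times a Gaussian density. The exponential factors multiply to at most $e^{t(t-1)\rho}$, and the product of the Gaussian densities integrates to one. ∎

**Lemma 2.** *Inserting a report $y$ anywhere in a list of reports changes $\min\{1,\sum_{k\le R}\beta_ky_k\}$ by at most $2\omega\max\{y,1\}$.*

*Proof.* Let $A$ and $A'$ be the weighted sums before and after insertion. No old report gains weight, so $A'\le A+2\omega y$. Each old report keeps at least a fraction $1-\omega$ of its weight, except that the $R$-th may drop out. By (1), $A'\ge(1-\omega)A-\beta_RH\ge(1-\omega)A-\omega$. Hence $\min\{1,A'\}\ge\min\{1,A\}-2\omega$. ∎

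**Lemma 3.** *Let $X_1,\dots,X_H\in[0,KH]$ be adapted to a filtration, with conditional means at most $K$. Then $\mathbb P(\sum_hX_h>3KH\iota)\le e^{2-3\iota}$.*

*Proof.* Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\exp(\sum_hX_h/(KH))\le(1+2/H)^H\le e^2$. Apply Markov's inequality. ∎

## Appendix B: Proof of Theoretical Results

### B.1 Proof of the Privacy Guarantee

We show that the *transcript*, consisting of all noisy counts and answers, is $\bar\rho$-zCDP. Theorem 2(1) then follows by post-processing. Pad the transcript to a fixed length with data-independent Gaussians.

Fix a transcript. It determines all weights and query functions. Each main record's ledger and reports then depend on that record alone.

If a pilot record is replaced, only the means of the pilot counts change. The sum in Lemma 1 is at most $2KH/\kappa^2\le2\bar\rho$.

If a main record is replaced, compare each dataset with the one in which that record is deleted. The record takes part in at most $(J+3)KH\le B$ queries, and its squared reports sum to at most $B$. By Lemma 2, deletion moves the vector of means, each divided by its noise level $\omega\kappa$, by a squared norm of at most $4(B+B)/\kappa^2$. By the triangle inequality, replacement moves it by a squared norm of at most $32B/\kappa^2=2\bar\rho$. Lemma 1 applies. ∎

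### B.2 Proof of Theorem 1

We analyze an ideal run without ledgers, and then show that it agrees with the real run.

**Lemma 4.** *The main half can be generated together with arrays $Y_h=(Y_{h,z,k})_{z\in Z_h,\,k\ge1}$ so that the $k$-th record showing $(h,z)$ has next state $Y_{h,z,k}$. Conditionally on the boundaries, $Y_1,\dots,Y_H$ are independent and each row $(Y_{h,z,k})_k$ is i.i.d. from $P_h(\cdot\mid z)$.*

*Proof.* For one-sided records, condition on all boundaries, list the shown values $F_h(z)$, and extend each list by fresh draws. For trajectories, draw all entries independently in advance and generate the episodes one after another. Whenever an episode shows $(h,z)$, take its next state from the first unused entry of that row. This entry is independent of the history so far, so the episodes have the correct law. ∎

The *ideal run* uses the same pilot counts and Gaussian noise as the real run, but answers each query with $y_k=f(Y_{h,z,k})$ for $k\le R$. Conditionally on the pilot counts, noise and boundaries, its $\widetilde V_{h+1}$ is a function of $Y_{h+1},\dots,Y_H$. It is therefore independent of $Y_h$.

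In either run, at anchor $(h,z)$ write
$$V=\widetilde V_{h+1},\qquad m=P_hV(z),\qquad \nu=\mathrm{Var}_{h,z}(V),\qquad \psi_{h,z}=\frac{(V-m)^2}{\nu+H}.$$
Then $0\le\psi_{h,z}\le H$ and $P_h\psi_{h,z}(z)\le1$. For main record $\tau$, let $X_h^\tau$ be the sum of $\psi_{h,z}(s')$ over the anchors $z$ it shows at stage $h$, where $s'$ is the corresponding next state. In the ideal run, put $V_k=V(Y_{h,z,k})$ and $\hat m=\sum_k\beta_kV_k$.

**Lemma 5.** *With probability at least $1-\delta$, all of the following hold.*

*(E1) For each $(h,z)$, both $\tilde n$ and the main count lie in $[\bar n/2-\Lambda,\ 3\bar n/2+\Lambda]$, where $\bar n=n\mu_h(z)/2$.*

*(E2) The noise in each answer has absolute value at most $\epsilon$.*

*(E3) In the ideal run, each active anchor satisfies*
$$|\hat m-m|\le\gamma\sqrt{2\nu}+H\gamma^2,\qquad\Big|\sum_k\beta_k(V_k-m)^2-\nu\Big|\le\frac\nu2+2H^2\gamma^2.$$

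*(E4) Every main record has $\sum_hX_h^\tau\le3KH\iota$. This refers to the ideal run for one-sided records, and to the real run for trajectories.*

*Proof.* (E1) and (E2) follow from Bernstein's inequality and the Gaussian tail bound. For (E3), condition on the pilot counts, noise, boundaries and later arrays, and apply Bernstein's inequality with (1). For the second bound, $(V_k-m)^2$ has variance at most $H^2\nu$, and $H\gamma\sqrt{2\nu}\le\nu/2+H^2\gamma^2$. These three events fail with total probability at most $(2J+16)HMe^{-\iota}$.

Consider (E4) for one-sided records. Condition on the pilot counts, noise and boundaries, and reveal the arrays in the order $Y_H,\dots,Y_1$. Lemma 3 bounds the failure probability for each record by $e^{2-3\iota}\le e^{-\iota}$.

For trajectories, $K=1$ and $\bar\rho\le1$. Run the real algorithm with record $\tau$ replaced by an independent copy, and evaluate the resulting functions $\psi_{h,z}$ on the original record. These functions are independent of that record. Lemma 3, applied forward in time, gives failure probability at most $e^{2-3\iota}$.

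By Appendix B.1 and Cauchy–Schwarz, transcript laws $\mathbb P,\mathbb P'$ on neighboring datasets satisfy $\mathbb P(E)\le(e^{2\bar\rho}\,\mathbb P'(E))^{1/2}$ for every event $E$. Apply this conditionally on both datasets and average using Jensen's inequality. In the real run, the failure probability for record $\tau$ is at most $e^{2-3\iota/2}\le e^{-\iota}$.

The total failure probability is at most $(18H^2M+n)e^{-\iota}\le\delta$. ∎

From now on, we work on this event.

**Lemma 6.** *At each active anchor of the ideal run, $m-2\Gamma\le q_z\le m$ and*
$$\Gamma\lesssim(\gamma+\epsilon)\sqrt\nu+\epsilon\sqrt H+H(\gamma+\epsilon)^2.\tag{3}$$
*Moreover, every query function satisfies $f^2\le30\psi_{h,z}+18$.*

*Proof.* Let $\hat\nu=\sum_k\beta_k(V_k-\hat m)^2$. Since $\nu\le H^2/4$ and $\gamma\le1$, (E3) gives
$$|\hat m-m|\le2H\gamma,\qquad\hat\nu\le\tfrac32\nu+2H^2\gamma^2,\qquad\nu\le2\hat\nu+12H^2\gamma^2.\tag{4}$$
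Substituting the last bound into (E3) yields $|\hat m-m|\le2\gamma\sqrt{\hat\nu}+6H\gamma^2$.

*Validity.* Line 1 gives $|c-\hat m|\le H\epsilon$. Put
$$W=\sum_k\beta_k(V_k-c)^2=\hat\nu+(c-\hat m)^2\le H^2.$$
Initially $U\ge W$. Whenever $U\ge W$, the next scale has $\sigma^2\ge W$. The weighted sum in line 2 is then $W/(H\sigma)\le1$, so the cap has no effect, and the new $U$ satisfies
$$W\le U\le W+2\epsilon H\sigma.\tag{5}$$
Thus $\sigma^2\ge W$ and (5) hold in every round. The weighted sums in line 3 are at most $\sqrt W/\sigma\le1$, so $|\tilde m-\hat m|\le2\epsilon\sigma$. As $\hat\nu\le U$, we conclude that $|\tilde m-m|\le\Gamma$.

*Size of $\Gamma$.* Let $A=\max\{H,\,H^2\gamma^2,\,2W+4H^2\epsilon^2\}$. By (5), $U\le(A+\sigma^2)/2$, so $(\sigma^2-A)^+$ at least halves from one round to the next. The final scale therefore has $\sigma^2\le A+H^22^{1-J}\le2A$. By (4), $W\lesssim\nu+H^2(\gamma+\epsilon)^2$, and hence
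$$\sigma\lesssim\sqrt\nu+\sqrt H+H(\gamma+\epsilon).$$
Also, (5) gives $\gamma\sqrt U\le\gamma\sqrt W+H\gamma^2+\epsilon\sigma$. Together these prove (3).

*Size of the queries.* Every scale satisfies $\sigma^2\ge\max\{W,H,H^2\gamma^2\}$. By (4), $\nu+H\le15\sigma^2$ and $|c-m|\le3\sigma$. Therefore
$$(V-c)^2/\sigma^2\le2(V-m)^2/\sigma^2+18\le30\psi_{h,z}+18.$$
Each query function is bounded either by $1$ or by $|V-c|/\sigma$. ∎

**Lemma 7.** *The real and ideal runs coincide.*

*Proof.* An active anchor has $\tilde n\ge16\Lambda$. By (E1), its main count is at least $(\tilde n-4\Lambda)/3\ge\tilde n/4\ge R$.

Suppose the runs agree before some query at stage $h$. They then have the same query functions up to and including this one, and the same $X^\tau_{h'}$ for all $h'\ge h$. By Lemma 6 and (E4), each ledger after this query is at most
$$(J+3)\sum_{h'\ge h}(30X^\tau_{h'}+18K)\le(J+3)KH(90\iota+18)\le B.$$
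No record is silenced, so the answers agree. The claim follows by induction. ∎

*Proof of Theorem 1.* By (2), $\widetilde V_{h+1}$ is $L_{h+1}$-Lipschitz with values in $[0,H-h]$. By Assumption 1, so is $P_h\widetilde V_{h+1}$. Since $q_z\le m$, each term in the maximum in (2) is at most $P_h\widetilde V_{h+1}(b)$. Thus $0\le e_h\le H$.

Fix $z$. If $n\mu_h(z)<32\iota\Lambda$, then $\theta_h(z)\gtrsim1$, and the claim follows from $e_h\le H$.

Otherwise, (E1) gives $\tilde n\ge n\mu_h(z)/8$. So $z$ is active and $\omega\le32\iota/(n\mu_h(z))$. With (1), this gives $\epsilon\lesssim\eta_h(z)$ and $\gamma+\epsilon\lesssim\theta_h(z)$. By Lemmas 6 and 7,
$$e_h(b)\le2\Gamma+2L_{h+1}\mathsf D(b,z).$$
The function $(V-P_hV(b))^2$ is $2HL_{h+1}$-Lipschitz, so $\nu\le\mathrm{Var}_{h,b}(V)+2HL_{h+1}\mathsf D(b,z)$. Writing $\theta=\theta_h(z)$, we obtain
$$\theta\sqrt\nu\le\theta\sqrt{\mathrm{Var}_{h,b}(V)}+H\theta^2+L_{h+1}\mathsf D(b,z).$$
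Substituting into (3) proves the theorem. ∎

### B.3 Proof of the Sub-optimality Bound

Work on the event of Theorem 1, and take expectations along $\pi$. Since $e_h\ge0$, backward induction gives $\widetilde V_h\le V_h^{\widetilde\pi}$. Define
$$D_h=V_h^\pi-\widetilde V_h,\qquad u_h(s)=D_h(s)-\mathbb E_{a\sim\pi_h(\cdot\mid s)}P_hD_{h+1}(s,a),\qquad G=\sum_h\mathbb E\,e_h(b_h).$$
Since $\widetilde V_h(s)\ge\mathbb E_a\widetilde Q_h(s,a)$, we have $u_h(s)\le\mathbb E_ae_h(s,a)$. Hence
$$v^\pi-v^{\widetilde\pi}\le\mathbb ED_1=\sum_h\mathbb Eu_h\le G.$$
If $\mathbb ED_1<0$, there is nothing to prove. Otherwise $\sum_h\mathbb E|u_h|\le2\sum_h\mathbb Eu_h^+\le2G$. By Jensen's inequality and $|D_h|\le H$,
$$\mathbb E\,\mathrm{Var}_{h,b_h}(D_{h+1})\le\mathbb ED_{h+1}^2-\mathbb E(D_h-u_h)^2\le\mathbb ED_{h+1}^2-\mathbb ED_h^2+2H\,\mathbb E|u_h|.$$
These expected variances therefore sum to at most $4HG$.

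Let $T$ be the right side of Theorem 2(2), and let $\Theta=\sum_h\mathbb E\,\theta_h(z_h)^2$. Apply Theorem 1, the triangle inequality for standard deviations, and Cauchy–Schwarz. For an absolute constant $C$,
$$G\le CT+C\sqrt{4H\Theta G}\le CT+G/2+2C^2H\Theta.$$
Since $H\Theta\le T$, we get $G\lesssim T$. This proves Theorem 2(2). ∎

### B.4 Sample Complexity: Theorem 2(3) and Corollary 1

The return lies in $[0,H]$, so the law of total variance gives $\sum_h\mathbb E_\pi\mathrm{Var}_{h,b_h}(V^\pi_{h+1})\le H^2$. By Cauchy–Schwarz, the expected standard deviations sum to at most $H^{3/2}$. Put
$$\bar\eta=\frac{\iota^{5/2}\sqrt{KH/\bar\rho}}{n\bar\mu},\qquad\bar\theta=\frac{\iota}{\sqrt{n\bar\mu}}+\bar\eta.$$
The first three terms of Theorem 2(2) total $O(H^{3/2}\bar\theta+H^2\bar\theta^2)$. As $\alpha\le H$, this is at most $\alpha$ once $\bar\theta$ is a small enough constant multiple of $\alpha H^{-3/2}$. Solving for $n$, and using $K/\bar\rho\le1+K/\rho$ and $H^2/\alpha\le H^3/\alpha^2$, proves Theorem 2(3).

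For Corollary 1(a), we may assume $\alpha\le H\min\{1,L\sqrt{w+d}\}$, since otherwise every policy is $\alpha$-optimal. Take $Z_h=\{j\boldsymbol\lambda_h/M:0\le j<M\}$, so that $K=M$ and $\bar\mu=1$. Every $b$ has an anchor within distance $\sqrt{w+d}/M+(\|b\|_2-\|\boldsymbol\lambda_h\|_2)^+$. Choose $M$ to be a large constant multiple of $H^2L\sqrt{w+d}/\alpha$, rounded up, and apply Theorem 2(3) with accuracy $\alpha/2$.

For (b), take $Z_h=\mathcal B$ and $z_h=b_h$. Apart from the leading term, the bound is $O(H^2\iota^2/(n\bar\mu)+H^{3/2}\bar\eta+H^2\bar\eta^2)$. If $\bar\eta\le H^{-1/2}$, the last term is at most the second. Otherwise the second already exceeds the trivial bound $H$.

For (c), use a grid on $\mathcal S$ whose spacing is a small multiple of $\alpha/H^2$, with both actions. Then $K=O((H^2/\alpha)^w)$ and $\bar\mu=1$. ∎

### B.5 Proof of Theorem 3

**Construction.** Let $\Delta=384\alpha/H^2\le1/(8H)$. We use a dead state $x_0$, live states $x_1,\dots,x_N$, and hidden signs $\xi\in\{\pm1\}^{H\times N}$. The process starts at $x_0$ with probability $1/2$, and otherwise at a uniform live state. From pair $b$ at stage $h$, it moves to $x_0$ with probability
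$$g_h(b)=\bar g(b)+\Delta\sum_i\xi_{h,i}\phi_i(b),$$
and otherwise to a uniform live state. The ingredients are as follows.

*(a) Radial.* Let $y=\|b\|_2$, $N=\lfloor1/(8H\Delta)\rfloor$, $x_0=1$, $x_i=4\Delta(i-1)$ and $I_i=[x_i,x_i+2\Delta]$. Set $r_h=\mathrm{clip}_{[0,1]}(2-2y)$ and
$$\phi_i=\Big(1-\frac{|y-x_i-\Delta|}{\Delta}\Big)^+,\qquad\bar g=\min\Big\{1,\ \frac1{4H}+\mathrm{length}\Big([0,y]\setminus\bigcup_iI_i\Big)\Big\}.$$

*(b) Tabular.* Let $\mathcal A=\{0,1\}$. Take $N=\lfloor K/2\rfloor-1\ge K/5$ for one-sided records and $N=1$ for trajectories. Set $\phi_i=\mathbf 1[b=(x_i,1)]$. Live states have $r_h=1$ and $\bar g=1/(4H)$. The dead state has $r_h=0$ and $\bar g=1$.

*(c) Box.* Let $x_0=(1,\dots,1)$. Let the $x_i$ be the centers of $N=\lfloor1/(2\Delta)\rfloor^w$ non-overlapping cubes of side $\Delta$ in $[0,1/2]^w$. With $t=(2\|s\|_\infty-1)^+$, set
$$r_h=1-t,\qquad\bar g=\min\{1,\tfrac1{4H}+t\},\qquad\phi_i=a\,(1-2\|s-x_i\|_\infty/\Delta)^+.$$

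In each case, $r_h$ is $L$-Lipschitz, $g_h$ is $1$-Lipschitz and $\mathsf D_{\mathcal S}\le1$, so Assumption 1 holds. The dead state is absorbing and has no reward. The sets $\{\phi_i>0\}$ are disjoint, and on the $i$-th one $\bar g$ equals a constant $p_i\in[\frac1{4H},\frac1{2H}-\Delta]$.

At $x_i$, some action with reward $1$ has death probability $g^\star_{h,i}=p_i-\Delta\mathbf 1[\xi_{h,i}=-1]$, and every action satisfies
$$g_h(x_i,a)-g^\star_{h,i}\ge\Delta\,\big|\phi_i(x_i,a)-\mathbf 1[\xi_{h,i}=-1]\big|.\tag{6}$$
In case (a), this uses that only $y\ge x_i$ is reachable from $x_i$, and that $g_h\ge p_i$ to the right of $I_i$.

**A good policy reveals the signs.** Given a policy $\pi$, guess $\xi_{h,i}=-1$ with probability $\mathbb E_{a\sim\pi_h(\cdot\mid x_i)}\phi_i(x_i,a)$. Let $\mathrm{err}_h$ be the error probability of this guess, averaged over $i$.

Let $\ell_h$ and $\ell_h^\star$ be the probabilities of being live at stage $h$, under $\pi$ and under the actions attaining $g^\star_{h,i}$. Then $\ell_h^\star\ge1/4$, and (6) gives
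$$\ell_h\le\ell_h^\star\exp\Big(-\Delta\sum_{h'<h}\mathrm{err}_{h'}\Big).$$
Put $H_0=\lfloor H/2\rfloor\ge H/3$ and $E=\sum_{h\le H_0}\mathrm{err}_h$. Since $\Delta E\le1$,
$$v^\star-v^\pi\ge\sum_h(\ell_h^\star-\ell_h)\ge\frac H8(1-e^{-\Delta E})\ge\frac{H\Delta E}{16}.$$
So every $\alpha$-optimal policy has $E\le H/24\le H_0/8$.

Now draw $\xi$ uniformly. The algorithm's output $\widetilde\pi$ has $\mathbb E[E]\le(\frac18+\frac14)H_0$, so some stage $h$ has $\mathbb E[\mathrm{err}_h]\le3/8$. By the Fano and Pinsker inequalities, guessing a uniform bit with error $q$ requires mutual information at least $2(1/2-q)^2$. Independence of the signs and convexity give
$$I(\xi_h;\widetilde\pi\mid\xi_{-h})\ge\sum_iI(\xi_{h,i};\widetilde\pi)\ge N/32.$$
Mutual information is at most the largest pairwise KL divergence. Hence there are sign arrays $\xi,\xi'$ that differ only at stage $h$ and whose output laws satisfy
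$$\mathrm{KL}\ge N/32.\tag{7}$$

**The records.** For each record, draw bits $\chi_{h,i}\sim\mathrm{Ber}(p_i+\Delta\xi_{h,i})$, independently across stages. With probability $\phi_i(b)$, let $F_h(b)$ be dead exactly when $\chi_{h,i}=1$. With the remaining probability $1-\sum_i\phi_i(b)$, let it be dead with probability $\bar g(b)$. Survivors go to a uniform live state. The auxiliary randomness is fresh at each stage, shared across $b$, and independent of the bits. This gives the required kernel.

In cases (a) and (c), every pair is shown. In case (b), a one-sided record shows everything with probability $\bar\mu$, and nothing otherwise. A trajectory follows $s_{h+1}=F_h(b_h)$ without censoring, and plays action $1$ independently with probability $4\bar\mu$. Both of its states have probability at least $1/4$, so every pair has probability at least $\bar\mu$.

In every case, a record depends on $\chi_h$ only on an event that is independent of the bits. This event has probability $\mu'=1$, $\bar\mu$ or $4\bar\mu$, respectively. We apply (7) to two choices of the joint law of $\chi_h$.

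*Independent bits.* For $q\in[\frac1{8H},\frac12]$ and $|q'-q|\le2\Delta$,
$$\mathrm{KL}(\mathrm{Ber}(q')\,\|\,\mathrm{Ber}(q))\le\frac{4\Delta^2}{q(1-q)}\le64H\Delta^2.$$
Data processing and (7) give $64n\mu'NH\Delta^2\ge N/32$. Thus $n\mu'\gtrsim H^3/\alpha^2$.

*Correlated bits.* With probability $2\Delta$, set $\chi_{h,i}=(1+\xi_{h,i})/2$ for all $i$. Otherwise draw the bits independently, with means $(p_i-\Delta)/(1-2\Delta)$. The marginals are unchanged.

The datasets under $\xi$ and $\xi'$ can now be coupled to differ in at most $\mathrm{Bin}(n,2\Delta\mu')$ records. Let $x=2n\Delta\mu'$. Group privacy, joint convexity of KL divergence and (7) give
$$\rho(x+x^2)\ge N/32.$$
If $\rho\le N$, this forces $x\ge\sqrt{N/\rho}/64$, and so
$$n\mu'\gtrsim\frac{H^2\sqrt N}{\alpha\sqrt\rho}.$$
If $\rho>N$, the same bound follows from $n\mu'\gtrsim H^3/\alpha^2$.

Finally, $N$ is of order $H/\alpha$ in case (a), $K$ in case (b), and $(H^2/\alpha)^w$ in case (c). ∎

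### B.6 Proof of Theorem 4

Let $y=\|b\|_2$, $r_h=(1-y)^+$ and $s_1=1$. Put $y_1=\sqrt2-3\zeta/4$ and $y_2=\sqrt2-\zeta/4$. In instance $j\in\{1,2\}$, the next state is $0$ with probability
$$g_j(y)=(1-y)^++(\zeta/4-|y-y_j|)^+,$$
and is $1$ otherwise. Generate $F_h$ by comparing $g_j$ with a single uniform variable. Both instances satisfy Assumption 1. They agree for $y\le\sqrt2-\zeta$, so their records have the same law.

State $1$ earns no reward, and $g_1+g_2\le\zeta/4$ for every action there. A first move to state $0$ at stage $h$ earns at most $H-h$. For any policy, the returns in the two instances therefore sum to at most
$$T=\frac\zeta4\sum_h(H-h)=\frac{\zeta H(H-1)}8.$$
In instance $j$, choosing $y=y_j$ at state $1$ and $y=0$ at state $0$ earns at least $(1-H\zeta/4)T\ge11T/12$.

Every policy thus has a gap of at least $5T/12\ge H^2\zeta/40$ in one of the instances. The output has the same law in both, so in one of them this gap occurs with probability at least $1/2$. ∎
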